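\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\begin{document}

\title{Proving the Global EDF Test for Write-only Tasks\\ via Idle-time Analysis}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A write-only real-time task computes, suspends while it writes to a device, and then computes again. Tong and Liu showed that implicit-deadline sporadic tasks of this kind meet all deadlines under global EDF on $m$ identical processors if their total utilization is at most $m-L$, where $L$ is an explicit maximum of per-task terms, and each task satisfies a side condition. Their proof compares the schedule with an ideal fluid schedule and distinguishes seven cases. This paper gives a short direct proof in which $L$ is read as a rate of processor idling. At the first instant that maximizes the excess of idle time over this rate, no task is behind. From that instant on, the processors idle too little to leave any work undone. The proof uses no reference schedule, no first deadline miss and no side condition. It extends to phases that end early, and it also yields Tong and Liu's test for read-write tasks under their I/O placement policy and scheduler.
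\end{abstract}

\section{Introduction}
\label{sec:intro}

A real-time job that writes to a device gives up its processor until the write completes. The easiest way to account for such a suspension is to count it as computation, but then every task in the system pays for its own writes. Take four processors and identical tasks with period 100\,ms, each of which computes for 4\,ms, writes for 4\,ms and computes for 1\,ms more. With writes counted as computation, the density test~\cite{gfb} for global earliest-deadline-first (GEDF) scheduling admits 41 of these tasks.

The main theorem of Tong and Liu~\cite[Theorem~1]{tl} admits 73. Let $U_i$ be the utilization of task $\tau_i$, and let $\delta_i$ be the length of its write divided by the length of the computation preceding it. The theorem states that implicit-deadline sporadic write-only tasks meet all deadlines under GEDF on $m$ identical processors if $U_i(1+\delta_i)<1$ for all $i$ and
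\begin{equation}
\label{eq:test}
\sum_i U_i\le m-L,\qquad\text{where}\qquad L=\max_i\,(m-1+m\delta_i)\,U_i .
\end{equation}

Our proof starts from a reading of the factor $m-1+m\delta_i$. Over a stretch in which $\tau_i$ is continuously backlogged, measured from its beginning, this factor bounds the idle time of the whole platform per unit of computation given to $\tau_i$. Idling at a rate above $L$ therefore forces $\tau_i$ to advance at a rate above $U_i$. Idling at a rate of at most $L$ means that the platform computes at a rate of at least $m-L$. We cut the time line at one instant, and use the first fact before the cut and the second after it.

\paragraph{Overview.}
Chen et al.~\cite{review} survey self-suspending tasks, and other hard real-time (HRT) multiprocessor tests for them appear in~\cite{la,dl}. Several published analyses of suspensions have been refuted~\cite{review,gc}, which makes easily checked proofs valuable. The only earlier proof of~\eqref{eq:test} that we know is the one in~\cite{tl}, built on Devi's lag-based technique~\cite{devi}. Without suspensions, \eqref{eq:test} is the density test, which Goossens, Funk and Baruah~\cite{gfb} obtained from a work comparison in the style of Phillips et al.~\cite{pstw}.

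The closest method to ours is that of Baker~\cite{baker}, for tasks that do not suspend. He extends the window of a missed deadline backwards as far as it remains heavily loaded, and uses maximality to bound the work carried into it; see also~\cite{bms}. Our cut is a form of this idea. Intervals in which one task stays backlogged are used in~\cite{bc}, and charging idle time to the progress of a chain of work goes back to Graham~\cite{graham}. From~\cite{tl} we take the division of a job's time into computing, writing and waiting, and the observation that its writing time is at most $\delta_i$ times its computing time. No result of these papers is assumed below.

\paragraph{Contributions.}
We prove the write-only test from one inequality on idle time and one choice of instant (Theorem~\ref{thm:wo}). The condition $U_i(1+\delta_i)<1$ is not needed. We then show that the test remains valid when the phase lengths are only upper bounds (Theorem~\ref{thm:early}). Finally, the read-write test of~\cite{tl}, for which that paper gives a second lag-based proof, follows in a few lines (Theorem~\ref{thm:rw}). Both tests are due to Tong and Liu.

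\paragraph{Organization.}
Sec.~\ref{sec:model} fixes the model. Sec.~\ref{sec:wo} treats write-only tasks, with the whole proof of the main theorem in Secs.~\ref{sec:idle} and~\ref{sec:main}. Sec.~\ref{sec:rw} treats read-write tasks, and Sec.~\ref{sec:con} sums up.

\section{System Model}
\label{sec:model}

\paragraph{General task model.}
Independent sporadic tasks $\tau_1,\dots,\tau_n$ share $m$ identical processors. Task $\tau_i$ releases jobs at nonnegative times at least $T_i$ apart. A job released at time $r$ has deadline $r+T_i$ and \emph{window} $[r,r+T_i)$. It is \emph{pending} from its release until it finishes. A job cannot start before the previous job of its task has finished; this rule has an effect only after a deadline has been missed. Time is real-valued, so the discrete-time schedules of~\cite{tl} are included. As in~\cite{tl}, there are no scheduling overheads and no contention for devices.

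\paragraph{Write-only task model.}
Each job of $\tau_i$ computes for $C_{i,1}>0$ time units, writes for $W_i\ge0$ time units without using a processor, and then computes for $C_{i,2}>0$ time units. Put
\[
C_i=C_{i,1}+C_{i,2},\qquad U_i=C_i/T_i,\qquad \delta_i=W_i/C_{i,1},\qquad U_{sum}=\sum_i U_i ,
\]
and define $L\ge0$ by~\eqref{eq:test}.

\paragraph{Scheduling algorithm.}
A job is \emph{ready} if it is the oldest pending job of its task and is in a computing phase. GEDF always runs the $m$ ready jobs with the earliest deadlines, or all ready jobs if there are fewer. Preemption and migration are allowed, and ties may be broken in any way. A ready job that is not running is \emph{preempted}.

\section{Analyzing Write-only Applications}
\label{sec:wo}

We first relate idle time to the progress of one task, and then derive the test.

\subsection{Idle-time Technique}
\label{sec:idle}

Fix a GEDF schedule and a deadline $d$.

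\begin{definition}
A job is \emph{relevant} if its deadline is at most $d$. A processor is \emph{idle} whenever it is not running a relevant job. Let $I(a,b)$ be the idle time in $[a,b)$, summed over all processors.
\end{definition}

Throughout this section, computation means computation of relevant jobs. Thus exactly $m(b-a)-I(a,b)$ units of it are performed in $[a,b)$. The computation \emph{left} at an instant includes that of relevant jobs not yet released.

\begin{definition}
An instant $r$ is \emph{clear} for $\tau_i$ if all relevant jobs of $\tau_i$ released before $r$ have finished by $r$.
\end{definition}

Time $0$ is clear, and the instants that are not clear form a finite union of open intervals. Hence every interval $[0,t]$ has a last clear instant.

\begin{lemma}
\label{lem:idle}
Let $t\in[0,d]$, let $r$ be the last instant of $[0,t]$ that is clear for $\tau_i$, and let $x$ be the computation performed by $\tau_i$ in $[r,t)$. Then
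\[
I(r,t)\le (m-1+m\delta_i)\,x\le Lx/U_i .
\]
\end{lemma}

\begin{proof}
Throughout $(r,t)$, task $\tau_i$ has a pending relevant job, and the oldest one is computing, writing or preempted. While it computes, at most $m-1$ processors are idle. While it writes, at most $m$ are. While it is preempted, none is, since all processors run jobs with deadlines no later than its own.

As $r$ is clear, a relevant job of $\tau_i$ that writes in $[r,t)$ has executed its entire first phase in $[r,t)$, and it writes for at most $\delta_i$ times as long as that phase. So the writing time is at most $\delta_ix$, and $I(r,t)\le(m-1)x+m\delta_ix$. The second inequality is the definition of $L$.
\end{proof}

\subsection{Idle-time Analysis of HRT Write-only Task Systems}
\label{sec:main}

\begin{lemma}
\label{lem:main}
If $U_{sum}\le m-L$, then no computation is left at $d$.
\end{lemma}

\begin{proof}
Let $t$ be the first point of $[0,d]$ at which the continuous function $f(s)=I(0,s)-Ls$ attains its maximum. Then
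\begin{align}
I(r,t)&>L\,(t-r)\quad\text{for all } r\in[0,t), \label{eq:before}\\
I(t,d)&\le L\,(d-t). \label{eq:after}
\end{align}
Consider any task $\tau_i$, with $r$ and $x$ as in Lemma~\ref{lem:idle}. We have $x\ge U_i(t-r)$. This is trivial if $r=t$, and otherwise it follows from $L(t-r)<I(r,t)\le Lx/U_i$.

The relevant jobs of $\tau_i$ released from $r$ onwards have disjoint windows of length $T_i$ inside $[r,d)$, so they need at most $U_i(d-r)$ computation. Its earlier jobs have finished by $r$. Hence the computation that $\tau_i$ has left at $t$ is at most
\begin{equation}
\label{eq:left}
U_i(d-r)-x\le U_i(d-t).
\end{equation}
Summing over the tasks and using~\eqref{eq:after}, the total left at $t$ is at most
\begin{equation}
\label{eq:sum}
U_{sum}(d-t)\le(m-L)(d-t)\le m(d-t)-I(t,d).
\end{equation}
The last expression is the computation performed in $[t,d)$, so none is left at $d$.
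\end{proof}

Every job ends with a computing phase, and the deadline $d$ was arbitrary. We have therefore proved the main theorem of~\cite{tl}.

\begin{theorem}
\label{thm:wo}
If an implicit-deadline sporadic write-only task system satisfies $U_{sum}\le m-L$, then GEDF meets all its deadlines on $m$ identical processors.
\end{theorem}

The further hypothesis $U_i(1+\delta_i)<1$ of~\cite{tl} was not used. Dropping it adds only a boundary case, because $U_i\le m-L$ already implies $U_i(1+\delta_i)\le1$.

\paragraph{Compared to the earlier proofs.}
The proof in~\cite{tl} sets up a fluid schedule and measures the lag of jobs, tasks and the system against it. It selects a first missed deadline, a first instant of positive system lag, and a job lagging at that instant. It then refutes seven cases, according to which of the job's writing, computing and waiting times vanish. Merging those cases would shorten the calculation but leave this framework in place.

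Here the framework is absent. The same estimate~\eqref{eq:left} holds for every task, so no lagging job has to be found. It is measured from a clear instant, so we need not know that earlier deadlines were met. Counting idle time makes the waiting time drop out, and $L$ appears directly in Lemma~\ref{lem:idle}, with no inequalities to solve. The density test is not used either: it is the case $W_i=0$. In that case the argument is a shortened form of Baker's~\cite{baker}, without a missed job, a lower bound on the load in its window, or a division of the window into head, body and tail.

\subsection{Phases That End Early}
\label{sec:early}

A job whose first phase ends early may write for longer than $\delta_i$ times its computation so far. The ratio bound of~\cite[Lemma~2]{tl} then fails. Our proof survives if each job is credited with the computation that it turns out not to need.

\begin{theorem}
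\label{thm:early}
Theorem~\ref{thm:wo} also holds if $C_{i,1}>0$, $W_i\ge0$ and $C_{i,2}\ge0$ are only upper bounds on the phase lengths, where $U_i$, $\delta_i$ and $L$ are computed from these bounds and empty phases are skipped.
\end{theorem}

\begin{proof}
In Lemma~\ref{lem:idle}, give each relevant job of $\tau_i$ released from $r$ onwards a \emph{credit} of $C_i$ minus the computation it actually has left at $t$. Redefine $x$ as the sum of these credits. A job's credit is at least the computation it has performed, and is at least $C_{i,1}$ once its first phase is over. So in $[r,t)$ the task computes for at most $x$ and writes for at most $\delta_ix$ time units, and Lemma~\ref{lem:idle} still holds. Moreover $x\ge0$, and $\tau_i$ has at most $U_i(d-r)-x$ computation left at $t$. The proof of Lemma~\ref{lem:main} thus applies unchanged.

It remains to exclude a relevant job, say of $\tau_i$, that has no computation left at $d$ but is still writing. Apply Lemma~\ref{lem:idle} at the instant $d$. This job has written for less than $W_i$, so the bound is strict:
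\[
I(r,d)<Lx/U_i\le L(d-r).
\]
Hence $f(d)<f(r)\le f(t)$, where $t$ is the maximizer in Lemma~\ref{lem:main}. This makes~\eqref{eq:after} strict, and with it the last inequality of~\eqref{eq:sum}. More computation would then be performed in $[t,d)$ than was left at $t$, which is impossible.
\end{proof}

\section{Analyzing Read-write Applications}
\label{sec:rw}

A job of a read-write task reads, computes and then writes. Tong and Liu handle such tasks by rearranging their I/O. We recall this construction and reduce its analysis to Sec.~\ref{sec:wo}.

\subsection{I/O Placement and GEDF-R/W}

Under the placement policy of~\cite{tl}, each job carries out its own computation, the write of its predecessor and the read of its successor. A resulting job of $\tau_i$ has at most $C_i>0$ units of computation and at most $S_i$ units of I/O, which can be interleaved freely. As in~\cite{tl}, we assume $C_i+S_i\le T_i$, and deadlines refer to these rearranged jobs. Let $U_i=C_i/T_i$ and $U_{max}=\max_iU_i$.

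\begin{definition}
GEDF-R/W~\cite{tl} considers the oldest pending job of each task. Of those with computation left, it runs the $m$ with the earliest deadlines, or all if there are fewer. Each of the other jobs considered performs its remaining I/O, if any.
\end{definition}

\subsection{Schedulability}

The following is Theorem~4 of~\cite{tl}.

\begin{theorem}
\label{thm:rw}
Suppose an implicit-deadline sporadic read-write task system uses this placement policy, has $C_i+S_i\le T_i$ for all $i$, and satisfies $U_{sum}\le m-(m-1)U_{max}$. Then GEDF-R/W meets all its deadlines on $m$ identical processors.
\end{theorem}

\begin{proof}
Suppose $d$ is the earliest missed deadline. Before $d$ no job waits for its predecessor, so the processors are allocated as GEDF would allocate them to the same jobs without their I/O. These are write-only jobs with bounds $C_{i,1}=C_i$ and $W_i=C_{i,2}=0$, for which $L=(m-1)U_{max}$. By Theorem~\ref{thm:early}, every job with deadline $d$ completes its computation by $d$. Such a job of $\tau_i$ is off the processors for at least $T_i-C_i\ge S_i$ time units of its window. Any I/O it has left advances during that time, so its I/O is also complete by $d$. Hence no job misses the deadline $d$, a contradiction.
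\end{proof}

\section{Conclusion}
\label{sec:con}

The utilization loss $L$ in Tong and Liu's test is a rate of idling above which every backlogged task keeps pace with its utilization. Given this fact, one cut of the time line proves the write-only test. The same argument covers phases that end early and yields the read-write test. The three-phase shape of a job entered only through the bound on writing time in Lemma~\ref{lem:idle} and the treatment of a job's last phase, so these are the two steps to revisit for other suspension patterns.

\end{document}
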